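# SEQUENTIAL ESTIMATION OF A PROBABILITY DENSITY FUNCTION UNDER KULLBACK–LEIBLER LOSS

Claude

*Autonomous unpublished manuscript*

## 1. Introduction.

This paper examines how well the recursive kernel estimate of a probability density function predicts the next observation, when prediction is scored by logarithmic loss and the kernel has light tails, as the normal kernel does.

Let $X_1,X_2,\dots$ be independent random vectors in $R^m$ with common density $f$, and write $K_h(y)=h^{-m}K(y/h)$. The estimate of Parzen [9] is

$$\tilde f_{n,h}(x)=\frac1n\sum_{j=1}^nK_h(x-X_j),\tag{1.1}$$

and the recursive estimate of Wolverton and Wagner [13] and Yamato [14] is

$$\hat f_n(x)=\frac1n\sum_{j=1}^nK_{h_j}(x-X_j)=\frac{n-1}{n}\hat f_{n-1}(x)+\frac1nK_{h_n}(x-X_n).\tag{1.2}$$

We assume throughout that $K$ is a probability density with

$$c_1e^{-b_1|y|^p}\le K(y)\le c_2e^{-b_2|y|^p}\tag{1.3}$$

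for some positive constants $p,b_1,b_2,c_1,c_2$, and that the bandwidths in (1.2) satisfy

$$h_1\ge h_2\ge\cdots,\qquad h_n\to0,\qquad nh_n^m\to\infty.\tag{1.4}$$

Yamato [14, Corollary 5] showed that, for regular bandwidth sequences, $\hat f_n(x)$ has asymptotically no larger variance than $\tilde f_{n,h_n}(x)$. This gain is paid for in bias. With optimal bandwidths, (1.2) has the larger mean square error, by a constant factor (Mokkadem, Pelletier and Slaoui [8]). Recursion is therefore usually regarded as a computational convenience with a small statistical price.

However, an estimate which is corrected after every observation is naturally used to predict the next one. Its expected excess logarithmic loss in predicting $X_{n+1}$ is $ED(f\|\hat f_n)$, where

$$D(f\|g)=\int f\log(f/g)\,dx.$$

We ask when (1.2) is consistent in this sense, and whether recursion is then an advantage. It is an advantage, and by more than a constant factor, because the wide kernels of the early observations are never removed.

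For (1.1) in one dimension, Hall [7] showed that this loss is governed by the interaction between the tails of $K$ and of $f$, and he proposed heavy-tailed kernels as a remedy. A related failure of likelihood cross-validation had been found by Schuster and Gregory [10]. Barron, Györfi and van der Meulen [1] mixed a histogram with a known density $g$ and obtained consistency whenever $D(f\|g)<\infty$. Consistency in $D$ is also known, under further assumptions on $f$, for some nonlinear recursions [6], [11]. The literature on (1.2), for instance [3], [8], [12], concerns pointwise, uniform and integrated errors. We know of no earlier study of (1.2) under the loss $D$.

In section 2 we identify the class $\mathcal F_p$ of densities for which the loss is finite.

In section 3 we give a necessary and sufficient condition, among sequences satisfying (1.4), for consistency on all of $\mathcal F_p$. The condition is the same for convergence in probability, in mean and almost surely. When $nh_n^m$ is nondecreasing it reads $\liminf nh_n^m/\log\log n>0$. No deterministic bandwidth sequence tending to zero gives (1.1) this property.

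In section 4 we find the exact leading term of the stochastic part of the risk for a range of densities with power tails. It depends on the first bandwidth $h_1$. For smooth densities in this range and an even kernel, (1.2) with suitable bandwidths converges faster than (1.1) by a power of $n$, however the bandwidth of (1.1) is chosen.

In section 5 we treat a univariate normal density with the normal kernel. There (1.2) attains the rate $n^{-4/5}(\log n)^{2/5}$, while (1.1) cannot do better than $(n\log n)^{-2/3}$.

All comparisons of (1.1) with (1.2) use the same kernel in both, and no minimax optimality is claimed.

We write $P$ for the distribution with density $f$, while $\Pr$ and $E$ refer to the sample. $B(x,\rho)$ is a closed ball, $v$ is the volume of $B(0,1)$, and $c,C$ are positive constants which may change from line to line. We put

$$\bar f_n=E\hat f_n,\qquad N=nh_n^m,\qquad s(k)=\Big(\frac{k}{4b_1}\Big)^{1/p},\qquad \psi(u)=u-1-\log u.$$

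Thus $K(y)\ge c_1e^{-k/4}$ for $|y|\le s(k)$.

## 2. Finiteness of the loss.

Let $\mathcal F_p$ be the class of densities with $\int|x|^pf\,dx<\infty$ and $\int f\log^+f\,dx<\infty$.

THEOREM 1. *If $f\in\mathcal F_p$, then $ED(f\|\hat f_n)<\infty$ for every $n$. If $f\notin\mathcal F_p$, then $D(f\|\hat f_n)=\infty$ for every $n$ and every sample.*

PROOF. Keeping only the first term of (1.2), we get

$$-\log\hat f_n(x)\le\log n+C(1+|x|^p+|X_1|^p),\tag{2.1}$$

which gives the first assertion.

For the second, note that for any density $g$

$$\int\log^+(g/f)\,dP\le1.\tag{2.2}$$

For a fixed sample, $\hat f_n$ is at most a constant multiple of a density $g$ proportional to $e^{-2c|x|^p}$. If $D(f\|\hat f_n)<\infty$, then $\int\log^+(f/g)\,dP<\infty$, and so $\int\log^+f\,dP<\infty$. Integrating the inequality $c|x|^p\le\log(f/g)+ge^{c|x|^p}/f$ with respect to $P$ shows that the moment is also finite. ∎

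The same argument shows that $\mathcal F_p=\{f:D(f\|K)<\infty\}$. This is the class of [1] with $g=K$.

We record two inequalities for later use. If $f\in\mathcal F_p$, then (2.2) with $g=K$ shows that $\int\log^+(1/f)\,dP<\infty$. Hence, by (2.2) again, there is a constant $C_f$ such that

$$D(f\|g)\ge\int\log^+(1/g)\,dP-C_f\tag{2.3}$$

for every density $g$. Also, since $t^me^{-b_2t^p/2}$ is bounded on $t\ge0$,

$$K_h(y)\le C|y|^{-m}\exp\Big(-\frac{b_2|y|^p}{2h^p}\Big)\qquad\text{for all }h>0.\tag{2.4}$$

## 3. Consistency.

Put

$$W_n(k)=\sum_{ne^{-k}<j\le n}h_j^m,\qquad \Lambda_n=\sum_{1\le k\le\log n}\frac1{W_n(k)}.\tag{3.1}$$

THEOREM 2. *Assume* (1.3) *and* (1.4).

(i) *If $\{\Lambda_n\}$ is bounded, then for every $f\in\mathcal F_p$ we have $D(f\|\hat f_n)\to0$ almost surely and in mean.*

(ii) *If $\{\Lambda_n\}$ is unbounded, then there is a bounded $f\in\mathcal F_p$ such that*

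$$\limsup_{n\to\infty}\Pr\{D(f\|\hat f_n)>M\}\ge\tfrac12\qquad\text{for every }M.\tag{3.2}$$

COROLLARY 1. *Under* (1.3) *and* (1.4), *the condition*

$$\liminf_{n\to\infty}\frac{nh_n^m}{\log\log n}>0\tag{3.3}$$

*is sufficient for the conclusion of* (i). *If $nh_n^m$ is eventually nondecreasing, it is also necessary, even for convergence in probability on $\mathcal F_p$.*

An iterated logarithm is familiar from the almost sure pointwise behavior of (1.2) [3], [12]. The one in (3.3) has a different origin: it counts the dyadic shells in which the tail of $f$ can do harm.

THEOREM 3. *Assume* (1.3). *For every sequence of positive numbers $h_n\to0$ there is a bounded $f\in\mathcal F_p$ for which* (3.2) *holds with $\tilde f_{n,h_n}$ in place of $\hat f_n$.*

We need two lemmas. Partition $R^m$ into congruent cubes of diameter $\rho$, and let $Q_\rho(x)\subset B(x,\rho)$ be the cube containing $x$. Counting the cubes which meet $B(0,R)$ gives

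$$\int_{|x|\le R}\frac{dP(x)}{P(Q_\rho(x))}\le C\Big(\frac R\rho\Big)^m\qquad(\rho\le R).\tag{3.4}$$

This device is standard in distribution-free regression (see [5]). The first lemma extends it to observations with different radii.

LEMMA 1. *Let $J$ be a finite nonempty set of indices, and let $0<w_j\le1$ and $0<\rho_j\le R$ for $j\in J$. Put*

$$F(x)=\sum_{j\in J}w_j1\{X_j\in Q_{\rho_j}(x)\},\qquad \xi=\int_{|x|\le R}e^{-F(x)}\,dP(x).$$

*Then $E\xi\le CR^m/\sum_Jw_j\rho_j^m$. If each pair $(w_j,\rho_j)$ is shared by at least $\nu$ indices of $J$, then $\operatorname{Var}\xi\le C/\nu$. The constants depend only on $m$.*

PROOF. Put $u_j(x)=w_jP(Q_{\rho_j}(x))$ and $u=\sum u_j$. Since $1-e^{-w_j}\ge w_j/2$, independence gives

$$Ee^{-F(x)}\le e^{-u(x)/2}\le 1/u(x).$$

With $q_j=w_j\rho_j^m$, Schwarz's inequality gives $1/u\le(\sum q_j)^{-2}\sum q_j^2/u_j$. By (3.4), the integral of $q_j^2/u_j$ over $B(0,R)$ is at most $CR^mq_j$. This proves the first bound.

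Define $F_j$ and $\xi_j$ by omitting the $j$th term of $F$. As $\xi_j$ does not depend on $X_j$, the Efron–Stein inequality [2, Theorem 3.1] gives $\operatorname{Var}\xi\le\sum E(\xi_j-\xi)^2$. Now

$$0\le\xi_j-\xi\le w_j\int_{Q_{\rho_j}(X_j)}e^{-F_j}\,dP.$$

We sum over the possible cubes $Q=Q_{\rho_j}(X_j)$ and use Schwarz's inequality and $2F_j\ge F-1$. This gives

$$E(\xi_j-\xi)^2\le w_j^2\sum_QP(Q)^2\int_QEe^{-2F_j}\,dP\le e\int u_j^2e^{-u/2}\,dP.$$

Finally $u_j\le u/\nu$, so $\sum u_j^2\le u^2/\nu$, and $u^2e^{-u/2}$ is bounded. ∎

LEMMA 2. *Put*

$$V_n(t)=\sum_{j=1}^n\min\Big(h_j^m,\frac{e^t}n\Big),\qquad I_n=\int_0^{\log n}\frac{dt}{V_n(t)}.$$

*For large $n$ we have $V_n(t)\ge1$ for all $t\ge0$, and $\Lambda_n/2\le I_n\le2\Lambda_n+4$.*

PROOF. Let $N\ge2$. Then $V_n(t)\ge1$, and $W_n(k)\ge N/2\ge1$ for $k\ge1$. Splitting the sum at $j=ne^{-k}$ gives

$$V_n(k)\le1+W_n(k)\le2W_n(k).$$

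If $h_j^m\le e^{2k}/n$ for all $j>ne^{-k}$, then $V_n(2k)\ge W_n(k)$. Otherwise, by monotonicity, more than $ne^{-k}$ terms of $V_n(2k)$ equal $e^{2k}/n$, and $V_n(2k)\ge e^k$. In both cases

$$1/V_n(2k)\le1/W_n(k)+e^{-k}.$$

Since $1/V_n$ is nonincreasing, the lemma follows by summing over $k$. ∎

PROOF OF THEOREM 2 (i). We first recall why $\|\hat f_n-f\|_1\to0$ (compare [3]). We have $\|\bar f_n-f\|_1\le n^{-1}\sum\|K_{h_j}*f-f\|_1\to0$. Since $\operatorname{Var}\hat f_n(x)\le c_2\bar f_n(x)/N$, for every $R$

$$\tfrac12E\|\hat f_n-\bar f_n\|_1=E\int(\bar f_n-\hat f_n)^+dx\le\Big(\frac{c_2vR^m}N\Big)^{1/2}+\int_{|x|>R}\bar f_n\,dx.$$

Hence $E\|\hat f_n-f\|_1\to0$. Changing one observation changes $\|\hat f_n-f\|_1$ by at most $2/n$. By McDiarmid's inequality [2, Theorem 6.2], this norm exceeds its mean by $\varepsilon$ with probability at most $e^{-n\varepsilon^2/2}$. So it also tends to zero almost surely.

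For a positive integer $\ell$ put

$$T_n(\ell)=\int\big(\log(1/\hat f_n)-\ell\big)^+dP\le\sum_{k\ge\ell}P\{x:\hat f_n(x)<e^{-k}\}.\tag{3.5}$$

Since $\min(2\ell,\log^+(1/u))\le C_\ell(1-u)^+$, we have

$$0\le D(f\|\hat f_n)\le C_\ell\|\hat f_n-f\|_1+\int(\log f-\ell)^+dP+T_n(\ell).$$

It is therefore enough to prove that

$$\lim_{\ell\to\infty}\limsup_{n\to\infty}ET_n(\ell)=0,\qquad \lim_{\ell\to\infty}\limsup_{n\to\infty}T_n(\ell)=0\quad\text{a.s.}\tag{3.6}$$

By (2.1), the terms of (3.5) with $k>2\log n$ have sum at most

$$\varepsilon_n=\int\big(2C(1+|x|^p+|X_1|^p)+1-2\log n\big)^+dP(x).$$

This tends to zero almost surely and in mean, by dominated convergence.

For the other terms fix $\delta>0$. Let $g_j$ be the integer power of $2$ with $g_j\le h_j<2g_j$. By (1.4), $g_1,\dots,g_n$ take $O(\log n)$ distinct values. Let $J$ consist of those $j\le n$ whose value is taken at least $n^{1/4}$ times among $g_1,\dots,g_n$. Then $J$ omits $O(n^{1/4}\log n)$ indices. Only finitely many $g_j$ exceed $\delta$, so for large $n$ we have $g_j\le\delta$ on $J$.

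Choose $k_*\ge1$ with $c_12^{-m}e^{k_*/4}\ge1$. For $k_*\le k\le2\log n$ we apply Lemma 1 with

$$R=\delta s(k),\qquad \rho_j=s(k)g_j,\qquad w_j=\min\Big(1,\frac{e^{k/2}}{ng_j^m}\Big),$$

and denote the resulting integral by $\xi_{n,k}$. If $X_j\in Q_{\rho_j}(x)$, then

$$\frac{e^k}nK_{h_j}(x-X_j)\ge\frac{c_12^{-m}e^{3k/4}}{ng_j^m}\ge w_j.$$

Thus $e^k\hat f_n\ge F$, and

$$P\{\hat f_n<e^{-k}\}\le P\{|x|>\delta s(k)\}+e\,\xi_{n,k}.\tag{3.7}$$

Each term of $V_n(k/4)$ is at most $n^{-1/2}$, so the omitted indices contribute $o(1)$ to it. Since $V_n\ge1$, for large $n$ and uniformly in $k$,

$$\sum_Jw_j\rho_j^m=s(k)^m\sum_J\min\Big(g_j^m,\frac{e^{k/2}}n\Big)\ge2^{-m-1}s(k)^mV_n(k/4).$$

Lemma 1 now gives $E\xi_{n,k}\le C\delta^m/V_n(k/4)$ and $\operatorname{Var}\xi_{n,k}\le Cn^{-1/4}$. Put $\eta_n=\sum_{k_*\le k\le2\log n}\xi_{n,k}$. By Lemma 2 and the boundedness of $\Lambda_n$,

$$E\eta_n\le C\delta^mI_n\le C\delta^m,\qquad \operatorname{Var}\eta_n\le Cn^{-1/4}(\log n)^2\tag{3.8}$$

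for large $n$, with $C$ independent of $\delta$. For $\ell\ge k_*$, (3.5) and (3.7) give

$$T_n(\ell)\le\sum_{k\ge\ell}P\{|x|>\delta s(k)\}+e\eta_n+\varepsilon_n.$$

The series converges because $f$ has a finite $p$th moment. Letting $n\to\infty$, then $\ell\to\infty$, and then $\delta\to0$ through a sequence, we obtain the first part of (3.6).

By (3.8), Chebyshev's inequality and the Borel–Cantelli lemma, $\limsup_i\eta_{2^i}\le C\delta^m$ almost surely. This gives the second part of (3.6) along $n=2^i$. We fill the gaps by monotonicity, as in Etemadi's proof of the strong law [4]. For $2^i\le n<2^{i+1}$ the recursion gives $\hat f_n\ge\hat f_{2^i}/2$, and hence $T_n(\ell+1)\le T_{2^i}(\ell)$. ∎

PROOF OF THEOREM 2 (ii). Fix a unit vector $e_1$ and a number $\beta\ge2$ with $(\beta-1)2^{1/p}>\beta+1$. Consider balls $B(\beta\rho e_1,\rho)$ whose radii are at least $2$ and increase by factors of at least $2^{1/p}$. Such balls are disjoint from each other and from $B(0,1)$.

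We construct $f$ in stages $i=1,2,\dots$. At stage $i$ we first choose a power of two $k_i\ge2^{i+2}$, and then an integer $n_i$. Let $\mathcal K_i$ be the set of powers of two in $[k_i,\frac14\log n_i]$. For $k\in\mathcal K_i$ put

$$\rho_k=2^{-i}k^{1/p},\qquad B_k=B(\beta\rho_ke_1,\rho_k),\qquad f=\frac{\theta_i}{k^{m/p}V_{n_i}(k)}\ \text{ on }B_k.$$

Here $k_i$ is taken so large that the radii of all stages satisfy the growth condition above.

Let $\theta_0>0$ be a constant depending only on $K$, to be fixed below. Since $1/V_{n_i}$ is nonincreasing and at most $1$,

$$\sum_{k\in\mathcal K_i}\frac k{V_{n_i}(k)}\ge\frac14I_{n_i}-k_i.$$

By Lemma 2, $I_n$ is unbounded. We can therefore take $n_i$ as large as we please and choose $\theta_i\in(0,\theta_0]$ so that

$$\sum_{k\in\mathcal K_i}kP(B_k)=v2^{-im}\theta_i\sum_{k\in\mathcal K_i}\frac k{V_{n_i}(k)}=i.\tag{3.9}$$

The total mass of the balls is at most $\sum i/k_i\le1/2$. We spread the remaining mass uniformly over $B(0,1)$. The density $f$ is bounded, and its $p$th moment is at most $1+C\sum i2^{-ip}$. Hence $f\in\mathcal F_p$.

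Let $n=n_i$ and $k\in\mathcal K_i$. Let $x$ belong to the ball $B_k'$ which has the same center as $B_k$ and half its radius. Then

$$\Pr\{\hat f_n(x)\ge e^{-k}\}\le\sum_{j=1}^nE\min\Big(1,\frac{e^k}nK_{h_j}(x-X_j)\Big).\tag{3.10}$$

The integral $\int\min(1,e^kK_{h_j}(y)/n)\,dy$ is at most $e^k/n$. Since $nh_j^m\ge1$, it is also at most

$$h_j^m\int\min(1,c_2e^{k-b_2|z|^p})\,dz\le Ck^{m/p}h_j^m.$$

The events $X_j\in B_k$ therefore contribute at most $C\theta_i$ to (3.10). We fix $\theta_0$ so that this is at most $1/8$.

If $X_j\notin B_k$, then $|x-X_j|\ge\rho_k/2\ge1$. We apply (2.4) and treat the indices $j<\sqrt n$ separately. These events then contribute at most

$$Ce^k\big(n^{-1/2}+e^{-kM_n}\big),\qquad M_n=\tfrac12b_2\big(2^{i+1}h_{\lceil\sqrt n\rceil}\big)^{-p}.$$

Here $1\le k\le\frac14\log n$, and $M_n\to\infty$ for fixed $i$. So this contribution is also at most $1/8$ if $n_i$ is large enough, whatever is chosen at later stages.

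The probability in (3.10) is thus at most $1/4$. By (3.9), the random variable

$$\sum_{k\in\mathcal K_i}kP\{x\in B_k':\hat f_n(x)\ge e^{-k}\}$$

has mean at most $2^{-m}i/4$. With probability at least $1/2$ it is at most $2^{-m}i/2$. Since $\sum kP(B_k')=2^{-m}i$, on that event $\int\log^+(1/\hat f_n)\,dP\ge2^{-m}i/2$. Now (2.3) gives (3.2). ∎

PROOF OF COROLLARY 1. Under (3.3) we have $W_n(k)\ge ck\log\log n$ for $1\le k\le\frac12\log n$ and large $n$. Since $W_n(k)$ is nondecreasing in $k$, it follows that $\Lambda_n$ is bounded.

If $nh_n^m$ is eventually nondecreasing, then $h_j^m\le N/j$ for all $j\le n$ when $n$ is large. Hence $W_n(k)\le(k+1)N$ and $\Lambda_n\ge c(\log\log n)/N$. This is unbounded when (3.3) fails. ∎

PROOF OF THEOREM 3. Choose integers $n_i$ with $n_{i+1}\ge2n_i$ and $h_{n_i}^p\le4^{-i}$, such that $t_i=(2^{-i}n_i)^{1/p}$ satisfies $t_1\ge8$ and $t_{i+1}\ge4t_i$. Spread mass $1/(4n_i)$ uniformly over $B(t_ie_1,1)$, and the rest uniformly over $B(0,1)$. This defines a bounded $f\in\mathcal F_p$.

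With probability at least $1/2$, none of the first $n_i$ observations falls in a ball of index $i$ or higher. The $i$th ball is then at distance at least $t_i/2$ from the sample. By (2.3) and (2.4), the loss is at least $ct_i^p/(n_ih_{n_i}^p)-C\ge c2^i-C$. ∎

## 4. Rate of convergence for densities with power tails.

THEOREM 4. *Assume* (1.3) *and* (1.4), *and suppose that $\log K(y)\sim-b|y|^p$ as $|y|\to\infty$. Let $f$ be bounded, with $f(x)\sim A|x|^{-m-a}$ as $|x|\to\infty$, where $A>0$ and $a>p$. Put $\gamma=1-p/a$, and suppose that*

$$m\gamma<p.\tag{4.1}$$

*If $h_n\asymp n^{-r}$ with $0<r<1/m$, then*

$$ED(f\|\hat f_n)-D(f\|\bar f_n)\sim\frac{bmp\,\Gamma(\gamma)(vA)^{p/a}}{a(p-m\gamma)}\;h_1^{m\gamma-p}\Big(\sum_{j=1}^nh_j^m\Big)^{-\gamma}.\tag{4.2}$$

For the normal kernel in one or two dimensions, (4.1) holds automatically. The factor $h_1^{m\gamma-p}$ shows that the first bandwidth enters the leading constant, although its term in (1.2) has weight only $1/n$.

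COROLLARY 2. *Let $K$ and $f$ be as in Theorem* 4. *Suppose also that $K$ is even, and that $f$ is positive and has continuous second derivatives bounded in absolute value by $Cf$. If $h_n=n^{-\gamma/(4+m\gamma)}$, then*

$$ED(f\|\hat f_n)\asymp n^{-4\gamma/(4+m\gamma)}.$$

*On the other hand, for large $n$,*

$$\Pr\Big\{\inf_{h>0}D(f\|\tilde f_{n,h})\ge cn^{-4\gamma/(4+p)}\Big\}\ge\frac12.$$

By (4.1) the first rate is faster by a power of $n$. The infimum allows the bandwidth of (1.1) to depend on both the sample and $f$.

For $f\in\mathcal F_p$ put

$$U(x)=\frac{\hat f_n(x)}{\bar f_n(x)},\qquad L(x)=-\log U(x),\qquad \lambda(x)=N\bar f_n(x).$$

By Theorem 1 and Jensen's inequality, both terms on the left of (4.2) are finite. Their difference is $S_n=\int EL\,dP$.

LEMMA 3. *Let $f\in\mathcal F_p$, and suppose that $h_j\le C_0h_n$ whenever $n/2<j\le n$. Choose $k_0\ge1$ with $c_1C_0^{-m}e^{k_0/4}\ge1$, and put*

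$$\chi(u)=u-1+\min(-\log u,k_0),\qquad G_k(x)=\exp\Big\{-\frac n2P\big(B(x,s(k)h_n)\big)\Big\}.$$

*Then $0\le E\chi(U)\le C\min(1,\lambda^{-1})$, and*

$$\Pr\{L(x)>k\}\le G_k(x)\qquad\text{if }k\ge k_0\text{ and }\lambda(x)\le e^{k/2}.\tag{4.3}$$

*Moreover, for every $t\ge k_0$,*

$$0\le S_n-\int E\chi(U)\,dP-\int E(L-t)^+dP\le C\int\min(1,\lambda^{-2})\,dP+\int_{k_0}^t\!\int G_k\,dP\,dk.\tag{4.4}$$

PROOF. The variable $U$ has mean $1$ and is a sum of independent variables $Y_j\in[0,c_2/\lambda]$. Hence $\operatorname{Var}U\le\sum EY_j^2\le c_2/\lambda$. The first assertion follows from $0\le\chi(u)\le C\min(|u-1|,(u-1)^2)$.

If some $X_j$ with $n/2<j\le n$ lies in $B(x,s(k)h_n)$, then $\hat f_n(x)\ge e^{-k/2}/N$. When $\lambda\le e^{k/2}$ this gives $U\ge e^{-k}$, which proves (4.3).

Since $EU=1$,

$$EL=E\chi(U)+\int_{k_0}^t\Pr\{L>k\}\,dk+E(L-t)^+.$$

Chernoff's bound, with $e^{-y}\le1-y+y^2/2$ for $y\ge0$, gives $\Pr\{U\le1/2\}\le e^{-\lambda/(8c_2)}$. The values $k<2\log\lambda$ therefore contribute at most $2(\log^+\lambda)e^{-\lambda/(8c_2)}\le C\min(1,\lambda^{-2})$ to the middle integral. For the other values we use (4.3). ∎

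The next lemma rests on the mechanism found in [7] and [10], namely the cost of a new observation beyond the extreme points of the sample.

LEMMA 4. *Suppose that for all large $n$ there are numbers $t_n,d_n>0$ and a set $M_n\subset\{|x|\ge t_n+d_n\}$ such that*

$$P\{|x|>t_n\}\le\frac1{4n},\qquad P(M_n)\ge\frac cn,\qquad f\ge\frac c{nd_n^m}\ \text{ on }M_n.$$

*Then for large $n$, with probability at least $1/2$,*

$$D(f\|\tilde f_{n,h})\ge c\Big(\min(h,1)^4+\frac{d_n^p}{nh^p}\Big)-\frac{C\log n}n\qquad\text{for all }h>0.\tag{4.5}$$

*If $d_n^p\le n$, the expression in parentheses is at least $(d_n^p/n)^{4/(4+p)}$.*

PROOF. Let $\varphi$, $\varphi_K$ and $\varphi_n$ be the characteristic functions of $f$, of $K$ and of the empirical distribution. Fix $u\ne0$ with $\varphi(u)\ne0$. Then

$$\|f-\tilde f_{n,h}\|_1\ge|\varphi(u)|\,|1-\varphi_K(hu)|-|\varphi_n(u)-\varphi(u)|.$$

The function $1-\operatorname{Re}\varphi_K(hu)$ is positive and continuous for $h>0$. It is of exact order $h^2$ at $0$ and tends to $1$ at infinity, so it is at least $c\min(h,1)^2$. With probability at least $3/4$ we have $|\varphi_n(u)-\varphi(u)|^2\le4/n$. Pinsker's inequality then gives $D(f\|\tilde f_{n,h})\ge c\min(h,1)^4-C/n$ for all $h$.

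With probability at least $3/4$, all observations lie in $B(0,t_n)$. By (2.4), we then have $\log(f/\tilde f_{n,h})\ge c(d_n/h)^p-\log n-C$ on $M_n$. Since $\psi\ge0$,

$$D(f\|\tilde f_{n,h})\ge\int_{M_n}\psi(\tilde f_{n,h}/f)\,dP\ge\frac{cd_n^p}{nh^p}-\frac{C\log n}n.$$

Averaging the two bounds gives (4.5). The last assertion follows by considering $h$ above and below $(d_n^p/n)^{1/(4+p)}$. ∎

PROOF OF THEOREM 4. Put $\tau=(\sum_{j\le n}h_j^m)^{1/a}$. Then $\tau^a\asymp N$ and $\log n=o(\tau^p)$. We have to find the limit of $\tau^{a-p}S_n$. Condition (4.1) is equivalent to each of

$$\kappa:=\frac{ma}{p(a+m)}<1,\qquad \gamma<\frac a{a+m}.$$

We use (4.4) with $t=\varepsilon\tau^p$, where $0<\varepsilon<1$.

We first bound the error terms. For $0<s\le C\tau$ take $R=(Ns^m)^{1/(a+m)}$, which is at least $sh_n$ for large $n$. By (3.4),

$$\int\min\Big(1,\frac1{nP(B(x,sh_n))}\Big)dP\le CR^{-a}+\frac{CR^m}{Ns^m}\le C(Ns^m)^{-a/(a+m)}.\tag{4.6}$$

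The terms of $\bar f_n$ with $j>n/2$ show that

$$\lambda(x)\ge cnP(B(x,h_n)).\tag{4.7}$$

Hence (4.6) with $s=1$ gives $\int\min(1,\lambda^{-1})\,dP=O(N^{-a/(a+m)})=o(\tau^{p-a})$. Since $e^{-y/2}\le\min(1,1/y)$, (4.6) also gives

$$\int_{k_0}^{\varepsilon\tau^p}\!\int G_k\,dP\,dk\le CN^{-a/(a+m)}(\varepsilon\tau^p)^{1-\kappa}\le C\varepsilon^{1-\kappa}\tau^{p-a}.$$

Consequently

$$\tau^{a-p}S_n=\int_\varepsilon^\infty\Phi_n(y)\,dy+O(\varepsilon^{1-\kappa})+o(1),\qquad \Phi_n(y)=\tau^a\int\Pr\{L(x)>y\tau^p\}\,dP(x).\tag{4.8}$$

As $\bar f_n$ is bounded, (2.1) shows that $\Phi_n(y)\le Cy^{-a/p}$ for all $y\ge\varepsilon$ when $n$ is large. This bound is integrable because $a>p$. It remains to find the limit of $\Phi_n(y)$ for fixed $y=bs^p>0$.

Fix $z\ne0$, put $x=\tau z$, and let $\zeta=\min_{j\le n}|x-X_j|/h_j$. By (4.7), $\log\bar f_n(x)=O(\log n)$. Comparing the sum (1.2) with its largest term, we get for every small $\varepsilon'>0$

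$$(b-\varepsilon')\zeta^p-O(\log n)\le L(x)\le(b+\varepsilon')\zeta^p+O(\log n),\tag{4.9}$$

with nonrandom error terms. Moreover,

$$\Pr\{\zeta>s\tau\}=\prod_{j=1}^n(1-\pi_j),\qquad \pi_j=P(B(\tau z,s\tau h_j)).$$

If $sh_1>|z|$, then $\pi_1\to1$ and the product tends to zero. If $sh_1<|z|$, all the balls are at distance at least $(|z|-sh_1)\tau$ from the origin. In that case $\pi_j\le C\tau^{-a}h_j^m$ for all $j$, and

$$\frac{\tau^a\pi_j}{h_j^m}\to vAs^m|z|^{-m-a}\qquad(j,n\to\infty).$$

Thus $\max\pi_j\to0$ and $\sum\pi_j\to vAs^m|z|^{-m-a}$. The limit of the product is continuous in $s$ except at $s=|z|/h_1$. By (4.9), for $|z|\ne sh_1$,

$$\Pr\{L(\tau z)>y\tau^p\}\to1\{|z|>sh_1\}\exp(-vAs^m|z|^{-m-a}).$$

On $|z|>\eta$, where $\eta>0$ is fixed, we have $\tau^{m+a}f(\tau z)\le C|z|^{-m-a}$, so dominated convergence applies there. For the region $|x|\le\eta\tau$ we use (4.3) with $k=y\tau^p$, which is permitted for large $n$ because $\lambda\le CN$. By (3.4), this region contributes at most

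$$\frac{C\tau^a(\eta\tau)^m}{Ns(k)^m}\le C\eta^my^{-m/p}$$

to $\Phi_n(y)$. Letting $\eta\to0$, we obtain

$$\Phi_n(bs^p)\to\int_{|z|>sh_1}A|z|^{-m-a}\exp(-vAs^m|z|^{-m-a})\,dz.$$

Now let $n\to\infty$ and then $\varepsilon\to0$ in (4.8). With $\rho=|z|$ and $s=\rho u/h_1$, the limit of $\tau^{a-p}S_n$ is

$$bmp\,vA\,h_1^{-p}\int_0^1u^{p-1}\int_0^\infty\rho^{p-a-1}\exp(-vAu^mh_1^{-m}\rho^{-a})\,d\rho\,du.$$

The inner integral equals $a^{-1}\Gamma(\gamma)(vAu^mh_1^{-m})^{-\gamma}$, and $\int_0^1u^{p-1-m\gamma}du=1/(p-m\gamma)$. This gives (4.2). ∎

PROOF OF COROLLARY 2. Here $f(x)\asymp(1+|x|)^{-m-a}$, so $f(x+y)\le C(1+|y|)^{m+a}f(x)$. Since $K$ is even, Taylor's formula gives $|K_h*f-f|\le Ch^2f$ for $h\le h_1$. For $h_n\asymp n^{-r}$ with $r<1/2$, it follows that $|\bar f_n/f-1|\le Ch_n^2$ and

$$D(f\|\bar f_n)=\int\psi(\bar f_n/f)\,dP=O(h_n^4).$$

The first assertion now follows from (4.2).

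For the second, choose $t_n$ with $P\{|x|>t_n\}=1/(4n)$, so that $t_n\asymp n^{1/a}$. Apply Lemma 4 with $d_n=t_n$ and $M_n=\{2t_n\le|x|\le3t_n\}$. ∎

As an example, take Student's density on the line with three degrees of freedom, the normal kernel and the customary bandwidth $h_n=n^{-1/5}$. The risk of $\hat f_n$ is of exact order $n^{-4/15}$. By (4.5), the risk of $\tilde f_{n,h_n}$ tends to infinity at least as fast as $n^{1/15}$.

## 5. Comparison with parametric estimation.

We return to the example of [14, section 6]. Let $m=1$, let $\phi$ be the standard normal density, and let $f_\theta(x)=\phi(x-\theta)$. The parametric estimate has risk $ED(f_\theta\|f_{\bar X})=1/(2n)$.

THEOREM 5. *Let $K=\phi$ and $f=f_\theta$. Let $\{h_n\}$ be nonincreasing and regularly varying with index $-r$, where $0<r<1/4$. Then*

$$ED(f\|\hat f_n)\sim\frac{h_n^4}{4(1-2r)^2}+\frac{\sqrt{\log(nh_n)}}{\sqrt{2\pi}\,(1+r)\,nh_n}.\tag{5.1}$$

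*On the other hand, for large $n$,*

$$\Pr\Big\{\inf_{h>0}D(f\|\tilde f_{n,h})\ge c(n\log n)^{-2/3}\Big\}\ge\frac12.\tag{5.2}$$

PROOF. We may take $\theta=0$. Regular variation gives $h_n=n^{-r+o(1)}$ and, by Karamata's theorem,

$$\frac1n\sum_{j=1}^nh_j^q\sim\frac{h_n^q}{1-qr}\qquad(q=-1,2,4).\tag{5.3}$$

The normal density with variance $1+t$ is $\phi(x)g(t,x)$, where

$$g(t,x)=(1+t)^{-1/2}\exp\frac{tx^2}{2(1+t)},\qquad |\log g(t,x)|\le\frac t2(1+x^2).$$

Thus $\bar f_n/\phi=n^{-1}\sum g(h_j^2,\cdot)\ge(1+h_1^2)^{-1/2}$.

We begin with the bias. Put $\mu_n=n^{-1}\sum h_j^2$. For fixed $x$ we have $\bar f_n/\phi=1+\mu_n(x^2-1)/2+O(h_n^4)$, and so

$$\mu_n^{-2}\psi(\bar f_n/\phi)\to(x^2-1)^2/8.$$

The convexity of $\psi$, the inequality $\psi(e^y)\le y^2e^{y^+}$ and (5.3) give

$$\mu_n^{-2}\psi(\bar f_n/\phi)\le C(1+x^2)^2\exp\frac{h_1^2x^2}{2(1+h_1^2)},$$

and the right side is $P$-integrable. Hence $D(f\|\bar f_n)\sim\mu_n^2/4$, which gives the first term of (5.1).

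Next we evaluate $S_n$ by Lemma 3. Put $x_n=(2\log N)^{1/2}$. Whenever $0\le t_j\le h_j^2$,

$$\sup_{|x|\le x_n}\frac1n\sum_{j=1}^n|g(t_j,x)-1|\to0.\tag{5.4}$$

Indeed $g\le N$ in this range, so the indices $j\le n^{r/2}$ contribute $O(n^{r/2}h_n)=o(1)$. For the other indices, $h_j^2(1+x_n^2)\to0$ uniformly.

A direct calculation gives

$$EK_h(x-X_1)^2=\frac{\phi(x)g(h^2/2,x)}{2\sqrt\pi\,h},\qquad \{EK_h(x-X_1)\}^2\le\phi(x)g(h^2,x).$$

By (5.3) and (5.4), uniformly on $|x|\le x_n$,

$$\lambda(x)\sim N\phi(x),\qquad \operatorname{Var}U(x)\sim\frac1{2\sqrt\pi\,(1+r)N\phi(x)}.$$

On $|x|\le x_n-1$ we have $\lambda\to\infty$ uniformly. The summands of $U$ are bounded by $c_2/\lambda$, so there $E(U-1)^4\le C\lambda^{-2}$. Since $|\chi(u)-(u-1)^2/2|\le C|u-1|^3$, it follows that $E\chi(U)\sim\frac12\operatorname{Var}U$ uniformly. Therefore

$$\int_{|x|\le x_n-1}E\chi(U)\,dP\sim\frac{x_n}{2\sqrt\pi\,(1+r)N},$$

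which is the second term of (5.1).

We check that everything else in (4.4) is $o(x_n/N)$. The integral of $\lambda^{-2}$ over $|x|\le x_n-1$ has this order. Also

$$\int_{|x|>x_n-1}\min(1,\lambda^{-1})\,dP\le C\int_{|x|>x_n-1}\min(\phi,N^{-1})\,dx=O(1/N).$$

Take $t=C_1\log n$ with $C_1$ large. By (2.1), $\int E(L-t)^+dP=O(1/n)$.

It remains to bound the integral of $G_k$. For large $y$,

$$\int\phi e^{-y\phi}\,dx\le\frac C{y\sqrt{\log y}}.\tag{5.5}$$

In fact, the region $|x|\le\sqrt{\log y}$ contributes at most $e^{-c\sqrt y}$. Outside it we have $\phi\le|\phi'|/\sqrt{\log y}$, and we substitute $u=\phi(x)$.

For $k\le t$ and large $n$ we have $s(k)h_n\le1$. The half of $B(x,s(k)h_n)$ which extends from $x$ toward the origin then has probability at least $cs(k)h_n\phi(x)$. Thus $G_k\le\exp(-cN\sqrt k\,\phi)$, and (5.5) gives

$$\int_{k_0}^t\!\int G_k\,dP\,dk\le\frac{C\sqrt t}{N\sqrt{\log N}}=O(1/N).$$

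This proves (5.1).

For (5.2), choose $t_n$ with $P\{|x|>t_n\}=1/(4n)$. Then $t_n^2\sim2\log n$ and $\phi(t_n)\asymp t_n/n$. Lemma 4 applies with $p=2$, $d_n=1/t_n$ and $M_n=[t_n+d_n,\,t_n+2d_n]$. ∎

With $h_n\sim(\log n)^{1/10}n^{-1/5}$, the risk (5.1) is of exact order $n^{-4/5}(\log n)^{2/5}$. For this choice,

$$\frac{ED(f_\theta\|f_{\bar X})}{ED(f_\theta\|\hat f_n)}\to0,\qquad \frac{ED(f_\theta\|\hat f_n)}{E\inf_{h>0}D(f_\theta\|\tilde f_{n,h})}\to0,$$

and both ratios decrease at least as fast as a negative power of $n$. The first relation agrees with the comparison of variances in [14]. The second reverses the order in which mean square error places the two kernel estimates.
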